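\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem*{result}{Result}
\newtheorem*{ass}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cyc}{\mathrm{cyc}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\w}{\vec w}
\newcommand{\hw}{\hat{\vec w}}
\newcommand{\X}{\vec X}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
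\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal error of multi-epoch learning with limited memory,\\ for every order of the mini-batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learners that may read a stored dataset several times but have subquadratic working memory. For high-dimensional generalized linear models with Gaussian inputs and log-concave likelihood, we find the smallest error that any such learner can reach after a fixed number of epochs, and an algorithm that reaches it. When a mini-batch is larger than the memory, the formula covers every order of the mini-batches, and repeating one fixed order is optimal even against adaptive access. On a square linear system, the best squared error after $P$ epochs behaves as $1/(2P)$ for a fixed order, $1/((e-1)P)$ for reshuffling and $1/P$ for sampling with replacement.
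\end{abstract}

\section{INTRODUCTION}

Multi-epoch training consists of reading a dataset several times, one mini-batch after another, while keeping little more than the model in memory. \citet[Section 1.1]{ssv} asked for the limits of this way of learning. If $O(d)$ examples of a $d$-dimensional regression lie in read-only storage, what is the tradeoff between working memory, error and the number of downloads? They left open whether limited memory costs anything in this setting. A companion question is the order in which the data should be read. One can sample with replacement, reshuffle at each epoch, or shuffle once, and the ranking of these schemes has long been debated \citep{recht,desa,yun}.

We treat both questions for generalized linear models in which the numbers of examples and of downloads are proportional to the dimension. The learner can do any computation, and only its memory is bounded. The quantity of interest is the smallest error that such a learner can achieve. It has a deterministic limit, given by a scalar integral equation.

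The equation has a simple reading. At best, what the learner knows about the signal amounts to one observation through a Gaussian channel. Each example adds a term to the signal-to-noise ratio of this channel, and the size of the term depends on how accurate the learner was when it \emph{last} saw the example. A new download replaces an old term by a larger one.

\medskip\noindent\textbf{Contributions and related works.}

Our first contribution is the exact optimal error of multi-pass streaming with $o(d^2)$ bits, for every fixed number of passes. The memory lower bounds for regression of \citet{ssv} and \citet{dagan} concern one pass. So does the recent theorem that $\Omega(d\log(1/\epsilon))$ fresh noiseless measurements are needed for accuracy $\epsilon$ \citep{openai}. Multi-pass bounds exist for parity and related problems \citep{grt,lyu} and for planted models \citep{dudeja,ghps}. They give orders of magnitude, which cannot separate the value of two epochs from that of three. Exact errors with data reuse are known within the class of full-batch first-order methods, where Bayes approximate message passing (AMP) is optimal \citep{cmw,mw}. Our bound applies to all algorithms, and it differs from the AMP curve. On square linear systems, the optimal learner needs asymptotically half as many passes.

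Our second contribution concerns the order. We suppose that the data are stored in pages, or fixed mini-batches, each larger than the working memory. For a memory of $d\,\mathrm{polylog}(d)$ bits, pages of $\mathrm{polylog}(d)$ examples qualify. We compute the optimal error for each order of the pages, and prove that no adaptive choice of pages beats the cyclic order. This answers the download question for paged storage. It also ranks single shuffling above reshuffling, and reshuffling above both sampling with replacement and full-batch AMP. The earlier comparisons, including the lower bounds of \citet{safran}, concern stochastic gradient descent. Ours is between the best learners for each order, and says nothing about the matrix inequalities proposed by \citet{yun}.

The algorithm that matches the bound is a sequential form of generalized AMP \citep{rangan}, and its ingredients are known. Replacing the old contribution of an example by a new one is the rule of expectation propagation \citep{minka}. Sequential and partial AMP updates were studied by \citet{swamp,mini} and \citet{opamp}, and a twofold speedup from serial schedules is familiar in coding theory \citep{sharon}. What is new is the proof that no learner does better.

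Three cases are outside our results: random access to single examples, a number of downloads much larger than $d$, and likelihoods that are not log-concave.

\medskip\noindent\textbf{Notation:} $\Pi_V$ is the orthogonal projection on a subspace $V$. The letters $\xi,\vec\xi$ denote independent standard Gaussians. $I$ and $\KL$ are mutual information and relative entropy, in nats. We write $f\ll g$ for $f=o(g)$. A sequence $A_d$ converges \emph{exponentially} to $A$ if for each $\zeta>0$ there is $c>0$ with $\PP(|A_d-A|>\zeta)\le e^{-cd}$ for large $d$. The \emph{entropy inequality} is $\E_P f\le\KL(P\|Q)+\log\E_Qe^f$.

\section{MODEL}

The signal $\w\in\R^d$ has i.i.d.\ entries with law $P_0$, which has second moment $1$ and is not a point mass. Given $\w$, the $n$ examples are independent, with
\begin{align*}
\vec x_i\sim\N(0,I_d/d),\qquad h_i=\inner{\vec x_i,\w},\qquad y_i\sim p(\cdot\,|h_i).
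\end{align*}
Both $P_0$ and $p$ are known. The examples are stored in $n/b$ \emph{pages} of $b$ examples.

A \emph{learner} has a state of $S$ bits and a random seed, which is independent of the signal and data and does not count as memory. At each step it downloads a page. Its new state is any measurable function of the old state, the page and its index, the step number and the seed. After $N/b$ steps, that is, $N$ downloaded examples, it outputs a vector $\hw$ computed from the state and the seed. Its error is
\begin{align*}
\err=\norm{\hw-\w}^2/d.
\end{align*}
The order is \emph{prescribed} if the sequence of pages depends on the seed alone. The learner is \emph{adaptive} if the next page may also depend on its state. The $k$-th step takes place at \emph{time} $kb/d$. We let $d\to\infty$ with
\begin{align}\label{regime}
n/d\to\alpha>0,\qquad N/d\to\tau>0,\qquad d\log d\ll S\ll bd,\qquad b\ll d .
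\end{align}
One epoch thus lasts a time $\alpha$.

\section{RESULTS}

The answer is expressed through two scalar channels and one statistic of the order.

\begin{defn}
Let $\mu_{Y,\Gamma}(dw)\propto e^{Yw-\Gamma w^2/2}P_0(dw)$ and let $\eta_\Gamma(Y)$ be its mean. This is the posterior of $W\sim P_0$ given $Y=\Gamma W+\sqrt\Gamma\xi$, and we set $\mmse(\Gamma)=\E(W-\eta_\Gamma(Y))^2$. For $0<\eps\le1$, let
\begin{align*}
p_\eps(y|\omega)=\E\,p(y|\omega+\sqrt\eps\xi),\qquad g_\eps(y,\omega)=\partial_\omega\log p_\eps(y|\omega),\qquad J(\eps)=\E\,g_\eps(y,\omega)^2,
\end{align*}
where in the last expectation $\omega\sim\N(0,1-\eps)$ and $y\sim p_\eps(\cdot|\omega)$. We put $p_0=p$, $\bar p=p_1(\cdot|0)$ and $F=J\circ\mmse$.
\end{defn}

\begin{defn}
A prescribed order has \emph{profile} $a$, with $0\le a\le1$, if for all times $u\le u'$ the number of distinct examples downloaded during $(u,u']$, divided by $d$, converges in probability to
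\begin{align*}
U(u,u')=\int_u^{u'}a(z,u')\,dz .
\end{align*}
Thus $a(u,u')$ is the fraction of the downloads at time $u$ that have not been repeated by time $u'$.
\end{defn}

\begin{ass}
One of the following holds.

\emph{(A)} The variance of $\mu_{Y,\Gamma}$ is bounded, uniformly over $Y\in\R$ and bounded $\Gamma\ge0$. The likelihood $p(y|h)$ is a density in $y$ for a fixed $\sigma$-finite measure and is log-concave in $h$. For some $\theta>0$, $\E(p(y|h)/\bar p(y))^\theta<\infty$ when $h\sim\N(0,1)$ and $y\sim p(\cdot|h)$.

\emph{(B)} $P_0=\N(0,1)$ and $y=h$, so that $p_\eps(\cdot|\omega)$ is the density of $\N(\omega,\eps)$.
\end{ass}

Case (A) includes bounded, Gaussian and Gauss--Bernoulli priors, combined with Gaussian-noise linear regression, logistic or probit regression, or the perceptron $y=\sgn h$. Case (B) is a random linear system.

To a profile we associate the solution of
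\begin{align}\label{main}
\Gamma_a(\tau)=\int_0^\tau a(u,\tau)\,F(\Gamma_a(u))\,du,\qquad \eps_a(\tau)=\mmse(\Gamma_a(\tau)).
\end{align}
The \emph{cyclic} order repeats one permutation of the pages. For this order, the equation reads
\begin{align}\label{cyc}
\Gamma_\cyc(\tau)=\int_{(\tau-\alpha)_+}^\tau F(\Gamma_\cyc(u))\,du .
\end{align}
Let $[0,\tau^*)$ be the interval on which $\Gamma_\cyc$ is finite. On this interval (\ref{main}) has a unique locally bounded solution for every profile, and $\tau^*=\infty$ for the Gaussian prior (Appendix \ref{app:eq}).

\begin{result}
Let $\tau<\tau^*$ and $\zeta>0$. In the regime (\ref{regime}):

i) If the order is prescribed and has profile $a$, every learner satisfies $\PP(\err\le\eps_a(\tau)-\zeta)\to0$.

ii) For such an order, the algorithm of Section \ref{sec:alg} satisfies $\err\to\eps_a(\tau)$ in probability.

iii) Every adaptive learner satisfies $\PP(\err\le\eps_\cyc(\tau)-\zeta)\to0$.
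\end{result}

\begin{remark}
Pages are no restriction for streaming. Take an algorithm that makes $P$ passes in a fixed order, one example at a time, with $d\log d\ll S\ll d^2$. Choose $S/d\ll b\ll d$, append fewer than $b$ examples that it ignores, and cut the stream into pages. For $P\alpha<\tau^*$, the optimal error of $P$-pass streaming is therefore exactly $\eps_\cyc(P\alpha)$.
\end{remark}

\begin{remark}
Two limits of (\ref{cyc}) are familiar. During the first pass it becomes $\Gamma'=F(\Gamma)$, the learning curve of the on-line rules of \citet{kc} and \citet{opper}. If $\Gamma=\alpha F(\Gamma)$ has a solution, then $\Gamma_\cyc$ increases to the smallest one, which is the fixed point reached by Bayes AMP.
\end{remark}

\section{CONSEQUENCES}

\subsection{An optimal algorithm.}\label{sec:alg}

Divide the steps into $T$ \emph{rounds} of equal length, up to one step, and let $\delta=\tau/T$. Put $a_{l,t}=U((l-1)\delta,t\delta)-U(l\delta,t\delta)$ and
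\begin{align}\label{rec}
\Gamma_0=0,\qquad\Gamma_t=\sum_{l=1}^ta_{l,t}F(\Gamma_{l-1}),\qquad\eps_t=\mmse(\Gamma_t),\qquad J_t=J(\eps_{t-1}).
\end{align}
Start from $g_i=0$ and $\vec R_i=0$ for all $i$, $\vec Y_0=0$ and $\hw_0=\eta_0(\vec Y_0)$. Round $t$ has two parts.
\begin{enumerate}
\item When example $i$ is downloaded for the first time in the round, set in turn
\begin{align*}
\omega_i\leftarrow\inner{\vec x_i,\hw_{t-1}}-\eps_{t-1}g_i,\qquad g_i\leftarrow g_{\eps_{t-1}}(y_i,\omega_i),\qquad\vec R_i\leftarrow g_i\vec x_i+\frac{J_t}{d}\hw_{t-1}.
\end{align*}
\item At the end of the round, set $\vec Y_t=\sum_{i\le n}\vec R_i$ and $\hw_t=\eta_{\Gamma_t}(\vec Y_t)$, entrywise.
\end{enumerate}
The output is $\hw_T$. Only the sum of the $\vec R_i$ is stored, together with the $\hw_t$, the $g_i$ and the last round in which each example was read. This is enough to recompute and subtract the old $\vec R_i$ when example $i$ returns. Stored numbers are \emph{rounded}, meaning truncated to $[-d,d]$ and replaced by the nearest multiple of $d^{-2}$. For fixed $T$, the memory is $O(d\log d)$ bits, even while a page is being read. In part ii) of the Result, $T$ tends to infinity slowly enough.

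\subsection{Ranking the orders.}

Consider the cyclic order, \emph{reshuffling} (rs), which draws a new uniform permutation of the pages at each epoch, and sampling \emph{with replacement} (wr). Let $f_P$ be the fraction of epoch $P$ that lies in $(u,u']$, and $f=\sum_Pf_P=(u'-u)/\alpha$. By the law of large numbers,
\begin{align*}
U_\cyc=\alpha\min(f,1)\ \ge\ U_{\rm rs}=\alpha\Big(1-\prod_P(1-f_P)\Big)\ \ge\ U_{\rm wr}=\alpha(1-e^{-f}).
\end{align*}
The solution of (\ref{main}) is monotone in $U$ (Appendix \ref{app:eq}). In every model that we cover, and for all $\tau<\tau^*$, it follows that
\begin{align*}
\eps_\cyc(\tau)\le\eps_{\rm rs}(\tau)\le\eps_{\rm wr}(\tau).
\end{align*}
Differentiating (\ref{main}) gives, in the three cases,
\begin{align}\label{odes}
\Gamma'(\tau)=F(\Gamma(\tau))-
\begin{cases}
F(\Gamma(\tau-\alpha))\,\mathbf 1_{\tau>\alpha}&\text{(cyclic)},\\
\Gamma(\alpha\lfloor\tau/\alpha\rfloor)/\alpha&\text{(reshuffling)},\\
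\Gamma(\tau)/\alpha&\text{(with replacement)}.
\end{cases}
\end{align}
Full-batch Bayes AMP, with one iteration per epoch, follows $\Gamma^{(P+1)}=\alpha F(\Gamma^{(P)})$ from $\Gamma^{(0)}=0$. The first two orders do at least as well, since for them $\Gamma((P+1)\alpha)=\int_{P\alpha}^{(P+1)\alpha}F(\Gamma(u))\,du\ge\alpha F(\Gamma(P\alpha))$.

\subsection{Linear systems.}

In case (B) we have $F(\Gamma)=1+\Gamma=1/\mmse(\Gamma)$, so the equations are linear. Equation (\ref{cyc}) becomes a renewal equation for $1/\eps_\cyc$, with solution
\begin{align*}
\frac1{\eps_\cyc(\tau)}=\sum_{0\le k\le\tau/\alpha}\frac{(k\alpha-\tau)^k}{k!}\,e^{\tau-k\alpha}.
\end{align*}
For $\alpha>1$, let $\lambda$ be the positive root of $\lambda=1-e^{-\alpha\lambda}$. The renewal theorem gives the first row of the table below, and the other rows come from solving (\ref{odes}) and the AMP recursion. The \emph{gain} is the limit, as $P\to\infty$, of the factor by which epoch $P$ divides the error.
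\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
&$1/\eps$ after $P$ epochs, $\alpha=1$&gain, $\alpha>1$&gain, $\alpha=2$\\
\hline
cyclic&$2P+2/3+o(1)$&$e^{\alpha\lambda}$&$4.92$\\
reshuffling&$1+(e-1)P$&$1+(e^\alpha-1)(1-1/\alpha)$&$4.19$\\
with replacement&$1+P$&$e^{\alpha-1}$&$2.72$\\
full-batch AMP&$1+P$&$\alpha$&$2$\\
\hline
\end{tabular}
\end{center}
With unlimited memory, $d$ downloads solve a square system exactly. Under (\ref{regime}), the number of downloads needed for error $\eps$ is $(1+o(1))\,d/(2\eps)$, even with adaptive access. Here $\eps\to0$ after $d\to\infty$.

\subsection{Classification.}

For binary labels, the Result also gives the best test error of an arbitrary classifier. Fix a prescribed order and write $\eps=\eps_a(\tau)$. Run any learner alongside the optimal algorithm, whose output we call $\hw$. Let $G$ consist of both final states and the seed, and draw $\w'$ from the law of $\w$ given $G$. Part i) applies to the outputs $\hw+c(\w'-\hw)$ and $(1+c)\hw$ for every fixed real $c$. Taking $c$ small of either sign shows that the Gram matrix of $(\hw,\w-\hw,\w'-\hw)/\sqrt d$ tends to $\mathrm{diag}(1-\eps,\eps,\eps)$ in probability.

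We now use a two-replica computation, as in \citet[Lemma 5.1]{nc}. For a new example $(\vec x,y)$, put $q=p_\eps(1|\inner{\vec x,\hw})$. Then
\begin{align*}
\E\big(\PP(y=1|\vec x,G)-q\big)^2=\E\big[(p(1|\inner{\vec x,\w})-q)(p(1|\inner{\vec x,\w'})-q)\big].
\end{align*}
After integrating over $\vec x$, the integrand on the right is a bounded function of the Gram matrix. It is continuous at the limiting matrix and vanishes there. The optimal test error is thus $\E\min_yp_\eps(y|\omega)$, with $\omega\sim\N(0,1-\eps)$. For the perceptron it equals $\pi^{-1}\arcsin\sqrt{\eps_a(\tau)}$.

\section{REPLICA INEQUALITY}

The lower bound rests on the fact that a group of examples cannot pass on all that it knows through short messages. The next lemma bounds from below the information that stays behind. It tests the data against many copies of a vector, so that the cost of the messages is shared among the copies. Related many-copy arguments underlie the one-pass bounds of \citet{raz}, \citet{ssv} and \citet{openai}.

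Let $\gamma$ be the law of an $m\times d$ matrix with i.i.d.\ $\N(0,1/d)$ entries. For any random $m\times d$ matrix $\X$ and random element $G$, put $\kappa(G)=\E\KL(P_{\X|G}\|\gamma)$. The chain rule gives $\kappa(G,G')=\kappa(G)+I(\X;G'|G)$.

\begin{lemma}\label{lem:rep}
Let $(\X,G,\vec v)$ have any joint law, with $\vec v\in\R^d$ and $\kappa(G)<\infty$. Let $\Phi:\R^m\to[0,\infty)$ be determined by $G$, with $\log\Phi(\X\vec v)$ bounded. Suppose that a deterministic function $\Psi\ge1$ satisfies
\begin{align}\label{psi}
\E_{\vec\xi}\,\Phi(\vec z+\sqrt s\,\vec\xi)\le\Psi(s)\qquad\text{for all }\vec z\in\R^m,\ s\ge0 .
\end{align}
Draw $\vec v^1,\dots,\vec v^k$ independently from the law of $\vec v$ given $(\X,G)$, and let $s_r=\dist(\vec v^r,\spn\vec v^{<r})^2/d$. Then for some $r\le k$,
\begin{align*}
I(\X;\vec v^r\,|\,G,\vec v^{<r})\ge\E\log\Phi(\X\vec v)-\E\log\Psi(s_r)-\kappa(G)/k .
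\end{align*}
\end{lemma}

\begin{proof}
Fix $G,\vec v^1,\dots,\vec v^k$ and let $\X'\sim\gamma$. Given $\X'\vec v^{<r}$, the vector $\X'\vec v^r$ is Gaussian with covariance $s_rI_m$. Using (\ref{psi}) for $r=k,\dots,1$, we get $\E_{\X'}\prod_r\Phi(\X'\vec v^r)/\Psi(s_r)\le1$. The entropy inequality now gives
\begin{align*}
\sum_r\E\log\frac{\Phi(\X\vec v^r)}{\Psi(s_r)}\le\kappa(G,\vec v^1,\dots,\vec v^k)=\kappa(G)+\sum_rI(\X;\vec v^r|G,\vec v^{<r}).
\end{align*}
Each $(\X,G,\vec v^r)$ has the law of $(\X,G,\vec v)$, so the claim follows by averaging over $r$.
\end{proof}

To use this lemma, we need each copy to stay away from the span of the previous ones. This holds when the posterior is close to a sub-Gaussian law.

\begin{lemma}\label{lem:spread}
Let $\mu$ be a law on $\R^d$ determined by a random element $\F$, with mean $\vec c$ and $\int e^{\inner{\vec z,\w-\vec c}}\mu(d\w)\le e^{L\norm{\vec z}^2/2}$ for all $\vec z$. Let $\Delta=\E\KL(P_{\w|\F}\|\mu)$. If $V$ is a subspace of dimension at most $k$ determined by $\F$ and another random element $Q$, then
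\begin{align*}
\E\norm{\Pi_V(\w-\vec c)}^2\le4L\big(\Delta+I(\w;Q|\F)+k\big).
\end{align*}
\end{lemma}

\begin{proof}
From $e^{\norm{\vec z}^2/4L}=\E e^{\inner{\vec z,\vec\xi}/\sqrt{2L}}$ we obtain $\int e^{\norm{\Pi_V(\w-\vec c)}^2/4L}\mu(d\w)\le\E e^{\norm{\Pi_V\vec\xi}^2/4}\le2^{k/2}$. Apply the entropy inequality given $(\F,Q)$, and use $\E\KL(P_{\w|\F,Q}\|\mu)=\Delta+I(\w;Q|\F)$.
\end{proof}

\section{PROOFS}

We assume (A). The changes needed for (B) are in Appendix \ref{app:B}. Constants $C$ depend only on $P_0,p,\alpha,\tau$, and in particular not on $\delta$. Terms $o(\cdot)$ refer to $d\to\infty$ with $\delta$ fixed.

\subsection{Reduction to protocols}

A \emph{plan} consists of a deterministic partition of the examples into $K$ groups, of sizes $n_j$ with $n_j/d\to\delta_j\ge0$, and of a set of \emph{active} groups for each round $t\le T$. We require $\sum_{j\text{ active}}\delta_j\le\delta=\tau/T$ in every round. The numbers $K,T$ and the active sets do not depend on $d$. The data of group $j$ are $D_j=(\X_j,\vec y_j)$, and $D_{-j}$ denotes the data of the other groups.

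Let $a_{l,t}$ be the sum of the $\delta_j$ over the groups whose last active round up to $t$ is $l$, and define $\Gamma_t,\eps_t,J_t$ by (\ref{rec}). For a group active in round $t$, let $t^-$ be its previous active round. Quantities indexed by $t^-$ are zero if there is none. Then
\begin{align}\label{incr}
\Gamma_t-\Gamma_{t-1}=\sum_{j\text{ active in }t}\delta_j(J_t-J_{t^-}).
\end{align}
Since $F$ is nonnegative and nondecreasing, $\Gamma_t$ is nondecreasing, by induction. Appendix \ref{app:eq} shows that $\Gamma_t\le\Gamma_\cyc(\tau)$. With the bounds of Appendix \ref{app:scalar}, this gives
\begin{align}\label{bounds}
\eps_t\ge\eps_\cyc(\tau)>0,\qquad0\le\Gamma_t-\Gamma_{t-1}\le C\delta,\qquad0\le\eps_{t-1}-\eps_t\le C\delta .
\end{align}

The algorithm of Section \ref{sec:alg} can be run under any plan, by processing the active groups in each round. Write $\omega_{i,t},g_{i,t}$ for the values computed in round $t$, and let $\mu_t=\bigotimes_{k\le d}\mu_{Y_{t,k},\Gamma_t}$. This law has mean $\hw_t$ and satisfies the hypothesis of Lemma \ref{lem:spread} with $L\le C$. We add a fictitious round $\infty$, active for every group, with the conventions
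\begin{align*}
\omega_{i,\infty}=h_i,\qquad\hw_{\infty-1}=\w,\qquad\eps_{\infty-1}=0 .
\end{align*}
Finally, let $\iota(\eps)=\E\log(p_\eps(y|\omega)/\bar p(y))\in[0,\infty)$, with $(\omega,y)$ as in the definition of $J$. The following lemma is proved in Appendix \ref{app:se}.

\begin{lemma}\label{lem:se}
Under any plan, the following limits hold exponentially. For $0\le t\le t'\le T$,
\begin{align*}
\frac{\norm{\w-\hw_t}^2}d\to\eps_t,\qquad\frac{\norm{\hw_{t'}-\hw_t}^2}d\to\eps_t-\eps_{t'},\qquad\frac1d\log\frac{d\mu_t}{dP_0^{\otimes d}}(\w)\to\frac12\int_0^{\Gamma_t}\mmse .
\end{align*}
For active rounds $t\le t'$ of a group $j$, with $t\le T$ and $t'=\infty$ allowed,
\begin{gather*}
\frac1d\sum_{i\in j}\log\frac{p_{\eps_{t'-1}}(y_i|\omega_{i,t'})}{\bar p(y_i)}\to\delta_j\,\iota(\eps_{t'-1}),\qquad\frac1d\sum_{i\in j}g_{i,t}^2\to\delta_jJ_t,\\
\frac1d\sum_{i\in j}g_{i,t}(\omega_{i,t'}-\omega_{i,t})\to\delta_j(\eps_{t-1}-\eps_{t'-1})J_t .
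\end{gather*}
The limits are the same if any of the computed quantities are rounded, whether they are evaluated before or after rounding.
\end{lemma}

A \emph{protocol} for a plan is a sequence of public messages, with speakers fixed in advance, in which only active groups speak during each round. Each message is a function of the speaker's data and of the earlier messages. The total length is $o(d^2)$ bits, and the output $\hw$ is a function of the transcript.

\begin{prop}\label{prop}
There is $C$ such that the following holds when $\delta\le1/C$. If a protocol satisfies $\PP(\err\le\eps_T-\zeta)\ge e^{-o(d)}$ along a sequence of dimensions, then $\zeta\le C\delta$.
\end{prop}

\begin{proof}[Proof of the Result]
The \emph{signature} of a page is the set of rounds in which it is downloaded. An assignment of signatures to the pages divides the examples into $2^T$ groups. Along a subsequence on which the $n_j/d$ converge, this is a plan.

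iii) Suppose that $\PP(\err\le\eps_\cyc(\tau)-\zeta)\ge c>0$ along a subsequence. Fix seeds for which this remains true. There are at most $2^{Tn/b}=e^{o(d)}$ assignments of signatures, since $b\to\infty$. One of them therefore occurs together with this small error with probability at least $e^{-o(d)}$. Pass to a subsequence on which it defines a plan.

We simulate the learner by a protocol for this plan. At each step, every active group speaks once. The group that holds the requested page writes the new state, and the others write a blank. If no active group holds the page, all later messages are blank. The length is $O(KSN/b)=o(d^2)$, and the output agrees with the learner's whenever the chosen assignment occurs. As $\eps_T\ge\eps_\cyc(\tau)$, Proposition \ref{prop} gives $\zeta\le C\delta$. This is false for large $T$.

i) The argument is the same. We fix the seeds among those for which the counts of distinct examples between round boundaries are within $o(d)$ of their limits. The plan then has the coefficients $a_{l,t}$ of Section \ref{sec:alg}, and $|\eps_T-\eps_a(\tau)|\le C\delta$ by Appendix \ref{app:eq}.

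ii) For such seeds, every subsequence has a further subsequence that defines a plan with these coefficients. Lemma \ref{lem:se} gives $\err\to\eps_T$ in probability for each fixed $T$. A diagonal choice of $T\to\infty$, slow enough to respect the memory bound, completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

We run the algorithm alongside the protocol and show that the protocol adds almost no information to it.

\medskip\noindent\textbf{Conditioning on success.} At the end of round $t$, let each active group $j$ also publish the rounded vectors $(\omega_{i,t})_{i\in j}$ and $\sum_{i\in j}\vec R_i$. The values $g_{i,t}$, $\vec Y_t$ and $\hw_t$ are computed from these without further rounding. This adds $o(d^2)$ bits. Let $\F_t$ be the enlarged transcript after round $t$. It determines $\hw_t$ and $\mu_t$.

Let $E$ be the event that $\err\le\eps_T-\zeta$ and that all limits of Lemma \ref{lem:se} hold up to a tolerance $o(1)$. These limits are exponential. If the tolerance decreases slowly enough, we thus have $\Lambda:=-\log\PP(E)=o(d)$.

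\emph{From now on, all expectations and informations are taken under $\tilde\PP=\PP(\cdot|E)$}, as in the change-of-measure method for strong converses \citep{tw}. Under $\tilde\PP$, the limits of Lemma \ref{lem:se} hold almost surely up to a deterministic $o(1)$. Moreover $\KL(\tilde\PP\|\PP)=\Lambda$, which also bounds the divergence between marginals and the mean divergence between conditional laws. Define
\begin{align*}
\Delta_t=\E\KL(\tilde\PP_{\w|\F_t}\|\mu_t),\qquad\Delta_{\infty-1}=0 .
\end{align*}
We have $\E\KL(\tilde\PP_{\w|\F_t}\|P_0^{\otimes d})\le I(\w;\F_t)+\Lambda$. Hence $\Delta_t$ is finite, and
\begin{align}\label{delta}
\Delta_t\le I(\w;\F_t)-\frac d2\int_0^{\Gamma_t}\mmse+o(d).
\end{align}

\noindent\textbf{The information held by a group.} For a partial transcript $\F$, let $A_j(\F)=I(D_j;\w,D_{-j}|\F)$. If the next message is $M$, the chain rule gives the usual identities for public discussion \citep{ac}:
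\begin{align*}
A_j(\F)-A_j(\F,M)=
\begin{cases}
I(M;\w,D_{-j}|\F)\ge I(M;\w|\F)&\text{if group $j$ speaks},\\
I(M;D_j|\F)\ge0&\text{otherwise}.
\end{cases}
\end{align*}
Fix a horizon $t_*\le T$. Let $I_j$ be the sum of $I(M;\w|\F)$ over the messages of group $j$ up to round $t_*$, so that $\sum_jI_j=I(\w;\F_{t_*})$. Consider a group whose active rounds up to $t_*$ are $t_1<\dots<t_m$, with $m\ge1$, and put $t_{m+1}=\infty$.

For $l<m$, the group is silent between rounds $t_l$ and $t_{l+1}$. During this period $A_j$ drops by $I(D_j;\F_{t_{l+1}-1}|\F_{t_l})$, which is at least $I(D_j;\hw_{t_{l+1}-1}|\F_{t_l})$. At the end, $A_j(\F_{t_m})\ge I(D_j;\w|\F_{t_m})$. Therefore
\begin{align}\label{balance}
I_j\le A_j(\F_{t_1-1})-\sum_{l=1}^mI(D_j;\hw_{t_{l+1}-1}\,|\,\F_{t_l}).
\end{align}

To bound the first term, note that $\F_{t_1-1}$ is a function of $D_{-j}$, and that $\omega_{i,t_1}$ is a function of $\vec x_i$ and $\F_{t_1-1}$. So $\gamma(d\X_j)\prod_{i\in j}p_{\eps_{t_1-1}}(y_i|\omega_{i,t_1})$ is a probability law for $D_j$ determined by $\F_{t_1-1}$. The mean divergence of $\tilde\PP_{D_j|\w,D_{-j}}$ from any such law is at least $A_j(\F_{t_1-1})$. Inserting $\PP_{D_j|\w}$ between the two laws, we get
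\begin{align}\label{first}
A_j(\F_{t_1-1})\le\Lambda+\E\sum_{i\in j}\log\frac{p(y_i|h_i)}{p_{\eps_{t_1-1}}(y_i|\omega_{i,t_1})}=\delta_jd\,\big[\iota(0)-\iota(\eps_{t_1-1})\big]+o(d).
\end{align}
In particular, all terms of (\ref{balance}) are finite.

The same computation with $\bar p$ in the denominator shows that the divergence of $\tilde\PP_{D_j}$ from $\gamma\otimes\bar p^{\otimes n_j}$ is $O(d)$. For $\X=\X_j$ this gives $\kappa(\vec y_j)=O(d)$. Adding the entropy of the transcript, we obtain $\kappa(\F_t,\vec y_j)=o(d^2)$. We fix $k=o(d)$ such that $\kappa(\F_t,\vec y_j)/k=o(d)$ for all $j$ and $t$.

\medskip\noindent\textbf{The information that is never transmitted.} Fix $l$ and abbreviate
\begin{align*}
t=t_l,\quad t'=t_{l+1},\quad\vec v=\hw_{t'-1},\quad\eps=\eps_{t-1},\quad\eps'=\eps_{t'-1},\quad\nu=\eps-\eps' .
\end{align*}
We claim that, for $\delta\le1/C$,
\begin{align}\label{gap}
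I(D_j;\vec v|\F_t)\ge\delta_jd\Big[\iota(\eps')-\iota(\eps)-\frac{\nu J_t}2\Big]-C\frac{n_j}d\big(\delta d+\Delta_t+\Delta_{t'-1}\big)-o(d).
\end{align}
We apply Lemma \ref{lem:rep} with $\X=\X_j$ and $G=(\F_t,\vec y_j)$. Both $\omega_i=\omega_{i,t}$ and $g_i=g_\eps(y_i,\omega_i)$ are determined by $G$. Define
\begin{align*}
\phi_i(z)=\frac{p_{\eps'}(y_i|z)}{p_\eps(y_i|\omega_i)}\exp\Big(-g_i(z-\omega_i)+\frac{\nu g_i^2}2\Big),\qquad\Phi(\vec z)=\prod_{i\in j}\phi_i(z_i-\eps'g_i).
\end{align*}
If $t'=\infty$, replace $\Phi$ by $\min(\Phi,e^{Bn_j})$, where $B=\iota(0)+1$. The number $\inner{\vec x_i,\vec v}-\eps'g_i$ is $\omega_{i,t'}$ before rounding. By Lemma \ref{lem:se},
\begin{align}\label{value}
\log\Phi(\X_j\vec v)=\delta_jd\,\big[\iota(\eps')-\iota(\eps)-\nu J_t/2\big]+o(d).
\end{align}
The truncation does not affect this, since the bracket is smaller than $B$.

Next we check (\ref{psi}). Completing the square gives, for every $z$,
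\begin{align}\label{concave}
\E\phi_i(z+\sqrt\nu\xi)=\frac{p_\eps(y_i|z-\nu g_i)}{p_\eps(y_i|\omega_i)}\,e^{-g_i(z-\nu g_i-\omega_i)}\le1 ,
\end{align}
because the concave function $\log p_\eps(y_i|\cdot)$ lies below its tangent at $\omega_i$. Averaging over $z$, the bound also holds for any variance $s\ge\nu$. Now let $s<\nu$.
\begin{itemize}
\item If $t'<\infty$, then $(\log\phi_i)''\ge-1/\eps'$. By Jensen's inequality, $\phi_i(z)\le e^{(\nu-s)/2\eps'}\E\phi_i(z+\sqrt{\nu-s}\,\xi)$. With (\ref{concave}), this gives $\E\phi_i(z+\sqrt s\xi)\le e^{(\nu-s)/2\eps'}$.
\item If $t'=\infty$, then $\nu=\eps$. The density of $\N(0,s)$ is at most $\sqrt{\nu/s}$ times that of $\N(0,\nu)$. Hence $\log\E\Phi(\vec z+\sqrt s\vec\xi)\le n_j\min(B,\frac12\log\frac\nu s)\le2Bn_j(\nu-s)/\nu$.
\end{itemize}
By (\ref{bounds}), in both cases (\ref{psi}) holds with $\log\Psi(s)=Cn_j(\nu-s)_+$.

Let $r$ be the index given by Lemma \ref{lem:rep}. Put $Q=(\vec y_j,\vec v^{<r})$ and $\rho=I(\vec v^r;Q|\F_t)$. The copies are independent given $(D_j,\F_t)$, so
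\begin{align}\label{split}
I(D_j;\vec v|\F_t)&=I(D_j,\vec v^{<r};\vec v^r|\F_t)=\rho+I(\X_j;\vec v^r|G,\vec v^{<r})\nonumber\\
&\ge\rho+\E\log\Phi(\X_j\vec v)-Cn_j\E(\nu-s_r)_+-o(d).
\end{align}
In particular $\rho$ is finite. Let $V=\spn(\hw_t,\vec v^{<r})$ and $\vec u=\vec v^r-\hw_t$. Then $ds_r\ge\dist(\vec v^r,V)^2=\norm{\vec u}^2-\norm{\Pi_V\vec u}^2$. By Lemma \ref{lem:se} and (\ref{bounds}), $\norm{\vec u}^2/d=\eps_t-\eps'+o(1)\ge\nu-C\delta-o(1)$. Consequently
\begin{align}\label{deficit}
(\nu-s_r)_+\le C\delta+\norm{\Pi_V\vec u}^2/d+o(1).
\end{align}
It remains to show that
\begin{align}\label{proj}
\E\norm{\Pi_V\vec u}^2\le C(\Delta_t+\Delta_{t'-1}+\rho+k).
\end{align}
If $t'=\infty$, this is Lemma \ref{lem:spread} with $\vec v^r$ in the role of $\w$. Otherwise, observe that the left side depends only on the law of $(\F_t,\vec v^r,Q)$. We may therefore redraw $(\w,\F_{t'-1})$ from its law given $\F_t$ and $\vec v=\vec v^r$, independently of $Q$. The pair keeps its original law, and now $I(\w,\F_{t'-1};Q|\F_t)=\rho$. By the chain rule, both $I(\w;Q|\F_t)$ and $I(\w;Q|\F_{t'-1})$ are at most $\rho$. Since $\vec u=(\w-\hw_t)-(\w-\hw_{t'-1})$, Lemma \ref{lem:spread} at rounds $t$ and $t'-1$ gives (\ref{proj}).

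Insert (\ref{value}), (\ref{deficit}) and (\ref{proj}) into (\ref{split}). The coefficient of $\rho$ is $1-Cn_j/d$, which is nonnegative for small $\delta$ and large $d$. Dropping this term proves (\ref{gap}).

\medskip\noindent\textbf{Summing over the groups.} Insert (\ref{first}) and (\ref{gap}) into (\ref{balance}). The terms in $\iota$ telescope to zero. After a summation by parts, the remaining main term is
\begin{align*}
\frac{\delta_jd}2\sum_{l=1}^m(\eps_{t_l-1}-\eps_{t_{l+1}-1})J_{t_l}=\frac{\delta_jd}2\sum_{l=1}^m\eps_{t_l-1}(J_{t_l}-J_{t_l^-}).
\end{align*}
We sum over $j$, using (\ref{incr}) for the main terms. For the error terms, we use that at most $2\delta d$ examples are active in a round and that $T\delta=\tau$. This yields
\begin{align*}
I(\w;\F_{t_*})\le\frac d2\sum_{t\le t_*}\eps_{t-1}(\Gamma_t-\Gamma_{t-1})+C\delta d+C\delta\sum_{t\le t_*}\Delta_t+o(d).
\end{align*}
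By (\ref{bounds}), the first sum exceeds $\int_0^{\Gamma_{t_*}}\mmse$ by at most $C\delta$. With (\ref{delta}), we find for every $t_*\le T$ that
\begin{align*}
\Delta_{t_*}\le C\delta d+C\delta\sum_{t\le t_*}\Delta_t+o(d).
\end{align*}
When $C\delta\le1/2$, the last term of the sum can be moved to the left. The discrete Gr\"onwall inequality then gives $\Delta_T\le2e^{2C\tau}(C\delta d+o(d))$.

Finally, let $V$ be the span of $\hw-\hw_T$, which is determined by $\F_T$. On $E$,
\begin{align*}
(\eps_T-\zeta)d\ge\norm{\w-\hw}^2\ge\norm{\w-\hw_T}^2-\norm{\Pi_V(\w-\hw_T)}^2 .
\end{align*}
Take expectations and use Lemmas \ref{lem:se} and \ref{lem:spread}. We get $\zeta d\le C(\Delta_T+1)+o(d)$, and hence $\zeta\le C\delta$. \qed

\section{CONCLUSION}

We determined the best error that a learner with subquadratic memory can reach by rereading its data a bounded number of times. When pages are larger than the memory, the order matters only through the number of distinct examples in each window of time, and the cyclic order is optimal.

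The proof uses pages to keep the transcript short, and log-concavity chiefly in (\ref{concave}). It does not cover random access to single examples or models such as phase retrieval. A version with a number of epochs growing polynomially in $d$ also remains open.

\appendix

\section{The scalar channels}\label{app:scalar}

\subsection{The prior.}
Let $L$ bound the variance of $\mu_{Y,\Gamma}$ for $\Gamma$ in a given bounded interval. This variance equals $\eta_\Gamma'(Y)$, the second derivative in $Y$ of the logarithm of the normalizing constant. So $\eta_\Gamma$ is $L$-Lipschitz, and every $\mu_{Y,\Gamma}$, including $P_0$, is sub-Gaussian with variance proxy $L$. For $Y=\Gamma W+\sqrt\Gamma\xi$, we use the identities
\begin{align}\label{immse}
I(W;Y)=\frac12\int_0^\Gamma\mmse,\qquad\mmse'(\Gamma)=-\E\big[\mathrm{Var}(W|Y)^2\big]
\end{align}
of \citet{gsv,gwsv}. In particular $\mmse$ is nonincreasing and locally Lipschitz. It is positive because $P_0$ is not a point mass.

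\subsection{The likelihood.}
We discard the labels with $\bar p(y)=0$. For $\eps>0$, the function $p_\eps(y|\cdot)$ is positive and smooth, and it is log-concave as a convolution of log-concave functions. Let $(B_q)_{q\le1}$ be a standard Brownian motion, $h=B_1$, $y\sim p(\cdot|h)$ and $\omega=B_{1-\eps}$. Differentiating under the integral gives
\begin{align*}
g_\eps(y,\omega)=\frac{\E[h-\omega|y,\omega]}\eps,\qquad\partial_\omega g_\eps=\frac{\mathrm{Var}(h|y,\omega)-\eps}{\eps^2}\in[-1/\eps,0].
\end{align*}
By Jensen's inequality, $g_\eps(y,\omega)$ is sub-Gaussian and $J(\eps)\le1/\eps$.

Given $h$, $y$ and the path up to time $1-\eps$, the rest of the path is a Brownian bridge. For $\eps'<\eps$, the conditional mean of $(h-B_{1-\eps'})/\eps'$ is therefore $(h-\omega)/\eps$. It follows that $g_\eps(y,B_{1-\eps})$ is a martingale as $\eps$ decreases, in the filtration generated by $y$ and $B$. Since also $g_\eps(y,\omega)$ has mean zero given the path up to time $1-\eps$, we get
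\begin{align}\label{stein}
\E[g_\eps(y,\omega)B_q]=J(\eps)\,(q-1+\eps)_+=J(\eps)\,\E[(h-\omega)B_q].
\end{align}
The martingale property and the Lipschitz bound give
\begin{align*}
0\le J(\eps')-J(\eps)\le\E\big(g_{\eps'}(y,B_{1-\eps'})-g_{\eps'}(y,\omega)\big)^2\le(\eps-\eps')/\eps'^2 .
\end{align*}
Thus $F$ is nonnegative, nondecreasing and locally Lipschitz.

Finally, the ratio $\ell_\eps=p_\eps(y|\omega)/\bar p(y)$ satisfies $\E\ell_\eps^{-1}\le1$, and $\E\ell_\eps^\theta\le\E\ell_0^\theta$ by Jensen's inequality. So $|\log\ell_\eps|$ has a finite exponential moment for every $\eps\in[0,1]$.

\section{The integral equation}\label{app:eq}

Let $f\ge0$ be nondecreasing on $[0,\tau]$. Its superlevel sets are intervals with endpoints $u_z$ and $\tau$, so
\begin{align}\label{layer}
\int_0^\tau a(u,\tau)f(u)\,du=\int_0^\infty U(u_z,\tau)\,dz .
\end{align}
This is monotone in $U$. Every profile satisfies $U(u,\tau)\le\min(\tau-u,\alpha)=U_\cyc(u,\tau)$.

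\emph{Existence and uniqueness.} The Picard iterates of (\ref{cyc}) started from $0$ form an increasing sequence of nondecreasing functions. Their limit is $\Gamma_\cyc$. It is finite near $0$ because $F$ is locally bounded. It is finite everywhere for the Gaussian prior, where $F(\Gamma)\le1+\Gamma$. For any profile, the iterates of (\ref{main}) also increase, and by (\ref{layer}) they stay below $\Gamma_\cyc$. They converge to a solution on $[0,\tau^*)$, which is unique by Gr\"onwall's inequality.

\emph{Plans.} In any plan, $a_{l,t}\le\delta$ and $\sum_la_{l,t}\le\alpha$. Suppose that $\Gamma_l\le\Gamma_\cyc(l\delta)$ for $l<t$. Then $F(\Gamma_{l-1})\le F(\Gamma_\cyc(u))$ for $u\in[(l-1)\delta,l\delta]$ and $l\le t$. Apply (\ref{layer}) to the step function equal to $a_{l,t}/\delta$ on this interval. This gives $\Gamma_t\le\Gamma_\cyc(t\delta)$, so the bound holds for all $t$ by induction.

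\emph{Discretization.} For $u<u'$ we have $a(\cdot,u')\le a(\cdot,u)$ almost everywhere on $[0,u]$, because a download that has been repeated by time $u$ has been repeated by time $u'$. Moreover,
\begin{align*}
\int_0^u\big(a(z,u)-a(z,u')\big)dz=U(0,u)-U(0,u')+U(u,u')\le u'-u .
\end{align*}
Hence $\Gamma_a$ is $C$-Lipschitz on $[0,\tau]$. With the coefficients of Section \ref{sec:alg}, the differences $e_t=|\Gamma_t-\Gamma_a(t\delta)|$ satisfy $e_t\le C\delta+C\delta\sum_{l<t}e_l$. It follows that $e_t\le C\delta$ and $|\eps_T-\eps_a(\tau)|\le C\delta$.

\emph{Comparison.} The function $\Gamma_a$ is nondecreasing, as a limit of nondecreasing sequences. If two profiles $a,a'$ satisfy $U\le U'$, then (\ref{layer}) shows that the Picard iterates for $a$ stay below $\Gamma_{a'}$. So $\Gamma_a\le\Gamma_{a'}$.

\section{State evolution}\label{app:se}

We prove Lemma \ref{lem:se} by the conditioning method of \citet{bolt} and \citet{bm}. Write $\vec u\simeq\vec u'$ if $\norm{\vec u-\vec u'}^2/d\to0$ exponentially. The operator norms of the $\X_j$ are bounded outside an event of exponentially small probability, so multiplication by $\X_j$ or $\X_j^\top$ preserves $\simeq$.

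\medskip\noindent\textbf{Scalar variables.} On the side of the examples, take $B,h,y$ as in Appendix \ref{app:scalar}. Put $\omega_t=B_{1-\eps_{t-1}}$ and $g_t=g_{\eps_{t-1}}(y,\omega_t)$. The martingale property gives $\E g_tg_{t'}=J_{\min(t,t')}$.

On the side of the signal, take $W\sim P_0$ and independent Brownian motions $B^j$. Put
\begin{align*}
R_{j,t}=\delta_jJ_tW+B^j(\delta_jJ_t),
\end{align*}
and let $Y_t$ be the sum over $j$ of the latest $R_{j,l}$ with $l\le t$ active for $j$. The likelihood of $W$ given all these variables up to round $t$ is proportional to $e^{Y_tW-\Gamma_tW^2/2}$. So $\hat w_t=\eta_{\Gamma_t}(Y_t)$ is the conditional mean of $W$ given all of them, and $\E\hat w_t\hat w_{t'}=\E\hat w_tW=1-\eps_t$ for $t\le t'$.

Fix a group $j$ and let $t$ range over its active rounds. Its \emph{right queries} are $W$ and the $\hat w_{t-1}$, and its \emph{left queries} are the $g_t$. They are ordered in time, with $W$ first and $\hat w_{t-1}$ just before $g_t$. Define linear maps on formal combinations of queries by
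\begin{align*}
\Theta W&=h,&\Theta\hat w_{t-1}&=\omega_t,&\Theta^*g_t&=\delta_jJ_t(W-\hat w_{t-1}),\\
\Xi^*W&=0,&\Xi^*\hat w_{t-1}&=\eps_{t-1}g_{t^-},&\Xi g_t&=B^j(\delta_jJ_t).
\end{align*}
For combinations $u$ of right queries and $v$ of left queries,
\begin{align}\label{adj}
\E(\Theta u)^2=\E u^2,\quad\E(\Xi v)^2=\delta_j\E v^2,\quad\E[u\,\Xi v]=\delta_j\E[v\,\Xi^*u],\quad\E[u\,\Theta^*v]=\delta_j\E[v\,\Theta u].
\end{align}
The first two identities follow from the covariances above. The third is Gaussian integration by parts, with $\E\eta_{\Gamma_t}'(Y_t)=\eps_t$. The fourth follows from the first and (\ref{stein}).

\medskip\noindent\textbf{An ideal run.} To each scalar variable $z$ we attach a vector $[z]$, in $\R^d$ or $\R^{n_j}$. We start with $[W]=\w$, $[h]=\X_j\w$ and $[y]=\vec y_j$. Each independent Gaussian innovation is represented by a fresh Gaussian vector, and functions are applied entrywise.

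On the side of the signal, the rows are i.i.d.\ copies of the scalar variables. On the side of the examples the same is true, except that given $\w$ the $h_i$ have variance $\norm{\w}^2/d$. For any small $\zeta>0$, outside an event of exponentially small probability, this variance is within $\zeta$ of $1$ and $\sum_ih_i^2\le2n$. There the density of $(h_i)_{i\le n}$ with respect to $\N(0,I_n)$ is at most $e^{C\zeta d}$. Exponentially rare events for i.i.d.\ rows therefore remain exponentially rare. By the Chernoff bound, $d^{-1}\sum_i\psi(\text{row }i)$ converges exponentially to $\E\psi$ on the first side and to $\delta_j\E\psi$ on the second, whenever $|\psi|$ has a finite exponential moment. This covers products of two sub-Gaussian variables.

We construct the fresh Gaussian vectors, in the order of time, so that
\begin{align}\label{ideal}
\X_j[u]\simeq[\Theta u]+[\Xi^*u],\qquad\X_j^\top[v]\simeq[\Xi v]+[\Theta^*v].
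\end{align}
This holds for $u=W$. Consider a new right query. By linearity we may subtract its $L^2$ projection on the earlier right queries of the group; call the remainder $u$. If its limiting norm is zero, both sides of (\ref{ideal}) are $\simeq0$ by (\ref{adj}), and we do not query the matrix. The queries actually made thus have nonsingular limiting Gram matrices.

Let $V$ and $V'$ be the spans of the vectors already multiplied by $\X_j$ and by $\X_j^\top$. Given the past, $\Pi_{V'}^\perp\X_j\Pi_V^\perp$ has the same law as for an independent Gaussian matrix. Therefore
\begin{align*}
\Pi_{V'}^\perp\X_j\Pi_V^\perp[u]=d^{-1/2}\norm{\Pi_V^\perp[u]}\;\Pi_{V'}^\perp\vec\xi,
\end{align*}
where $\vec\xi$, completed by an independent Gaussian on $V'$, is independent of the past. We have $\Pi_V[u]\simeq0$ and $\Pi_{V'}\vec\xi\simeq0$. Setting $[\Theta u]=(\E u^2)^{1/2}\vec\xi$, we obtain $\X_j[u]\simeq[\Theta u]+\Pi_{V'}\X_j[u]$. For an earlier left query $v$, the variable $\Theta^*v$ is a combination of earlier right queries, so it is orthogonal to $u$. By induction and (\ref{adj}),
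\begin{align*}
d^{-1}\inner{[v],\X_j[u]}\to\E[u(\Xi v+\Theta^*v)]=\delta_j\E[v\,\Xi^*u].
\end{align*}
As $\Xi^*u$ is a combination of earlier left queries, this shows $\Pi_{V'}\X_j[u]\simeq[\Xi^*u]$, which is the first relation in (\ref{ideal}). A new left query is handled in the same way, with the two sides exchanged, $[\Xi v]=(\delta_j\E v^2)^{1/2}\vec\xi$, and the last identity of (\ref{adj}).

\medskip\noindent\textbf{The actual run.} Relation (\ref{ideal}) says that
\begin{align*}
\X_j[\hat w_{t-1}]-\eps_{t-1}[g_{t^-}]\simeq[\omega_t],\qquad\X_j^\top[g_t]+\delta_jJ_t[\hat w_{t-1}]\simeq[R_{j,t}].
\end{align*}
These are the updates of the algorithm. The functions $\eta_{\Gamma_t}$ and $g_\eps(y,\cdot)$ are Lipschitz, uniformly in $y$. By induction, every vector of the algorithm is $\simeq$ its ideal version. Rounding does not change this. All vectors and partial sums have norm $O(\sqrt d)$, so truncation is inactive, and the accumulated rounding errors have norm $O(1)$.

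For the ideal vectors, the limits of Lemma \ref{lem:se} follow from the law of large numbers above, with (\ref{immse}) and (\ref{stein}). The required exponential moments are given in Appendix \ref{app:scalar}. In the computed arguments, each summand has a Lipschitz derivative, and the vector of these derivatives has norm $O(\sqrt d)$. Passing to the actual run therefore changes each sum by $o(d)$, in the exponential sense. \qed

\section{Noiseless linear systems}\label{app:B}

In case (B), $g_\eps=(y-\omega)/\eps$, $J(\eps)=1/\eps$, $\iota(\eps)=\frac12\log(1/\eps)$ and $\mu_t=\N(\hw_t,\eps_tI_d)$. Lemma \ref{lem:se} holds with the same proof, apart from the limit involving $\iota(0)$, which is infinite. This proves part ii).

For the lower bounds, fix $d$ and the seed. The learner then uses finitely many functions of a page, each with finitely many values. Given the inputs of a page, its labels have a density, because $b\le d$. Translations are continuous in $L^1$. So if the labels are replaced by $y_i=h_i+\sigma\xi_i$, the probability that any of these functions changes its value tends to $0$ with $\sigma$. Choose $0<\sigma=\sigma_d\le1/d$ such that this probability is at most $1/d$. It suffices to prove Proposition \ref{prop} for these noisy labels.

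We keep the noiseless $p_\eps$ and $g_\eps$ for $\eps>0$. Since $\vec y_j\simeq\X_j\w$ and the summands are quadratic, the finite limits of Lemma \ref{lem:se} are unchanged. We add to $E$ the conditions $\sum_{i\in j}\xi_i^2=n_j+o(d)$, $\norm{\vec y_j}^2\le Cd$ and $\X_j\X_j^\top\succeq I/4$. The first is an exponential limit, and for $\delta<1/4$ the other two fail with exponentially small probability. Three steps of the proof change.

First, given $\X_j$, the labels have law $\N(0,\X_j\X_j^\top+\sigma^2I)$ under $\PP$. Comparing with $\N(0,I)$ gives $\kappa(\vec y_j)\le\Lambda+n_j\log2+\E\norm{\vec y_j}^2/2=O(d)$.

Second, in (\ref{first}) the term $\delta_jd\,\iota(0)$ becomes $n_j\log(1/\sigma)$.

Third, for $t'=\infty$ we use, without truncation, $\phi_i(z)=(\sqrt\eps/\sigma)\,e^{-(y_i-z)^2/2\sigma^2}$. Then (\ref{value}) holds with the same substitution, so the two terms $n_j\log(1/\sigma)$ cancel exactly in (\ref{balance}). Since $\E\phi_i(z+\sqrt s\xi)\le\sqrt{\eps/s}$, condition (\ref{psi}) holds with
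\begin{align*}
\log\Psi(s)=Cn_j(\eps-s)_++\frac{n_j}2\log_+\frac{\eps_t}{4s}.
\end{align*}
Only the second term is new. Recall that $ds_r\ge\dist(\vec v^r,V)^2$ and $\hw_t\in V$. Under $\mu_t$, the variable $\dist(\w,V)^2/\eps_t$ is chi-square with $d'\ge d-k\ge3d/4$ degrees of freedom. For $q=\lfloor d/4\rfloor$, its moment of order $-q$ is $\prod_{i\le q}(d'-2i)^{-1}\le(d/4)^{-q}$. The entropy inequality, applied given $(\F_t,Q)$, yields
\begin{align*}
q\,\E\log_+\frac{\eps_t}{4s_r}\le\Delta_t+\rho+\log2 .
\end{align*}
The new term thus contributes at most $C(n_j/d)(\Delta_t+\rho+1)$, which has the same form as the other errors in (\ref{split}). So (\ref{gap}) holds with the same substitution, and the rest of the proof is unchanged. \qed

\end{document}
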